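\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\XX}{\mathcal X}
\newcommand{\ee}{\mathcal E}
\newcommand{\ST}{\mathrm{ST}(G)}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}
\title[Simulated annealing on spanning trees]{Simulated Annealing on Spanning Trees: Lower Bounds for Computing the Kantorovich Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Kantorovich distance on a graph is the minimum of an explicit cost over the spanning trees of that graph. Bigot and Fredes proposed to compute it by simulated annealing and left the convergence of the method open. We prove that no cooling schedule makes it a polynomial-time algorithm.

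Our main result concerns the transport of the left column of the $p\times p$ pixel grid to its right column. We show that the optimal trees repel the chain at all temperatures. From a uniform initial tree and for every schedule, adaptive or not, finding one takes $e^{\Omega(p)}$ steps with the moves of Bigot and Fredes if the root is redrawn at each step with a fixed positive probability. It takes $e^{\Omega(p^{1/3})}$ steps with uniform edge exchanges.

For the original chain, whose root is never redrawn, we give unweighted planar graphs on $N$ vertices where every schedule misses the distance by a factor $N^{1/2-\varepsilon}$ for a stretched exponential time. We also give weakly non-degenerate measures on the pixel grid for which the published schedule, with probability close to one, never finds an optimal tree. In contrast, for polynomially bounded integer data, uniform exchanges at zero temperature succeed in polynomial time after an explicit perturbation of the measures.
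\end{abstract}

\maketitle

\section{Introduction}

Montrucchio and Pistone \cite{MP} expressed the Kantorovich distance on a weighted graph as a minimum over spanning trees and asked what this formula offers for computation. Bigot and Fredes \cite{BF} showed how to recover an optimal plan from a minimizing tree, and also the dual potential when the measures are weakly non-degenerate. They search for that tree by simulated annealing (SA), report convergence on images of size $7\times7$ and $14\times14$, and leave the analysis as an open problem.

There are reasons to expect a positive answer. The underlying problem is a linear program, and Chung and Robertson \cite[Theorem 1.5]{CR} proved that the cost has no suboptimal basin under edge exchanges. For costs that are sums of fixed edge weights, the exchange walk mixes rapidly at every temperature \cite{ALOV}. We show that the answer is nevertheless negative. The main obstruction is entropic, and it appears already for a translation on the pixel grid.

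\subsection{Annealing on the spanning trees of a graph}

Let $G=(\XX,\ee,w)$ be a connected simple graph with $N$ vertices and positive weights, and let $\mu,\nu$ be probability measures on $\XX$. For a spanning tree $T\in\ST$ and an edge $g\in T$, let $A_g$ be either component of $T-g$. By \cite{MP}, the Kantorovich distance for the shortest-path metric $d_G$ is
\begin{equation}\label{eq:cost}
K_{d_G}(\mu,\nu)=\min_{T\in\ST}K(T),\qquad K(T)=\sum_{g\in T}w(g)\,|\mu(A_g)-\nu(A_g)|.
\end{equation}
As in \cite{BF}, the pair $(\mu,\nu)$ is \emph{weakly non-degenerate} if $\mu(A)\ne\nu(A)$ for every nonempty proper subset $A$ of $\XX$.

An \emph{exchange} replaces $T$ by $T+e-g$, where $e\notin T$ and $g$ lies on the cycle of $T+e$. It is a \emph{rotation} if $e$ and $g$ are distinct and share a vertex. We consider three rules for proposing a move.

\begin{itemize}
\item[(W)] \emph{Walking root}, the rule of \cite{BF}. The tree has a root $r$. Choose a uniform neighbour $\hat r$ of $r$ in $G$, remove the first edge of the tree path from $\hat r$ to $r$, and insert $\{r,\hat r\}$. If the move is accepted, $\hat r$ becomes the root. This is a rotation unless $\{r,\hat r\}\in T$, in which case only the root moves.
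\item[(R)] \emph{Redrawn root}. Before each step, redraw the root with probability proportional to its degree, then proceed as in (W). Every rotation is proposed with probability $1/(2|\ee|)$.
\item[(U)] \emph{Uniform exchange}, the Glauber dynamics considered in \cite{CR}. Choose $e\notin T$ uniformly, then choose $g$ uniformly on the cycle of $T+e$.
\end{itemize}
Rules (R) and (U) are symmetric, so their Metropolis chains are reversible for the Gibbs measure proportional to $e^{-\beta K}$.

\begin{definition}
At step $m$, SA accepts the proposed tree $\hat T$ if $K(\hat T)\le K(T_{m-1})$. Otherwise it accepts it with probability $\exp(-\beta_m(K(\hat T)-K(T_{m-1})))$. A \emph{schedule} is any way of choosing $\beta_m\in[0,\infty]$ from the instance, the past of the run and independent randomness. We write $\tau$ for the first $m\geq 0$ at which $T_m$ is optimal.
\end{definition}

Schedules need not be monotone. The definition covers reheating, simulated tempering, and each replica of parallel tempering.

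\subsection{Main contributions}

\subsubsection{A repelling optimum on the pixel grid}

Let $G$ be the $p\times p$ grid with unit weights, and let $\mu$ and $\nu$ be uniform on its left and right columns. A tree is optimal exactly when it contains all horizontal edges. Theorem \ref{thm:main} states that, for $p\geq100$, a uniform initial tree and every schedule,
\[
\PP(\tau\le t)\le (t+7)\,2^{-k},\qquad
k=\begin{cases}\lfloor p/10\rfloor&\text{for rule (R)},\\ \lfloor (p/100)^{1/3}\rfloor&\text{for rule (U)}.\end{cases}
\]
A good initial guess helps little. From \emph{any} non-optimal tree, even one move away from the optimum, the probability of success within $2^k/p$ steps is $O(1/p)$. The exponential bound persists if the root walks as in (W) and is only occasionally redrawn (Theorem \ref{thm:alpha}).

The reason is geometric. In a non-optimal tree, two of the paths that carry the mass across the grid meet. If the tree is nearly optimal, almost every column then offers a move that removes a horizontal edge at no cost (Proposition \ref{prop:free}). No temperature can reject these moves, and they far outnumber the moves that restore a missing edge.

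\subsubsection{Three obstructions for the walking root}

For rule (W) itself we prove the following.
\begin{itemize}
\item[(i)] On certain unweighted planar graphs, with Dirac masses, a uniform initial tree and any schedule, the cost stays above $N^{1/2-\varepsilon}K_{d_G}$ for $\exp(N^{\varepsilon/3})$ steps with high probability. With weights, the ratio can be arbitrary and the time is $e^{\Omega(N)}$ (Theorem \ref{thm:flat}).
\item[(ii)] On a grid with weights close to one, there is a random weakly non-degenerate instance that requires $e^{\Omega(p)}$ steps for every schedule determined by the past moves (Theorem \ref{thm:blind}). This example uses exponentially small differences in the data.
\item[(iii)] On the grid with equal weights, for certain weakly non-degenerate measures and a uniform initial tree, the schedule of \cite{BF} keeps a constant relative error forever, with probability close to one (Theorem \ref{thm:trap}).
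\end{itemize}
We do not settle the case of rule (W) with slow cooling on the grid with exactly equal weights.

\subsubsection{A variant that works}

Suppose that the weights are integers, that the masses have a common denominator, and that both are polynomially bounded. Then rule (U) at zero temperature takes polynomial time once the measures are suitably perturbed (Proposition \ref{prop:positive}). This is a short consequence of the classical perturbation behind strongly feasible trees \cite{Cun}. We include it to show that the perturbation does what no schedule can do.

\subsubsection{Earlier work on annealing}

Hajek's theorem \cite{Haj} characterizes convergence in the limit of infinite time, and gives no polynomial bound. For minimum spanning trees, a version of SA is a polynomial-time approximation scheme \cite{Weg,DRW}. Lower bounds that are uniform in the schedule go back to Sasaki and Hajek \cite{SH}, for maximum matchings in specially constructed graphs; see \cite{CMRW} for independent sets. From \cite{SH} we take the idea of finding a statistic whose drift has the same sign at all temperatures. Our contribution is the planar structure that yields such a statistic for transport on the ordinary grid. We know of no earlier lower bound for annealing applied to \eqref{eq:cost}.

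\subsection{Organization of the paper}

Section \ref{sec:paths} recalls the facts we use and rewrites the cost of a translation as a sum of path lengths. Section \ref{sec:landscape} describes the landscape near the optimum. Section \ref{sec:algos} contains the bounds on running times, and Section \ref{sec:conclusion} lists open questions.

\section{A connection between the tree cost and crossing paths}\label{sec:paths}

\subsection{Flows, potentials and uniform trees}

Let $\xi:\XX\to\mathbb R$ have zero sum. Each tree $T$ carries a unique flow $f_T$ with divergence $\xi$. We call $\sum_g w(g)|f_T(g)|$ the cost of $T$ for $\xi$; it equals $K(T)$ when $\xi=\mu-\nu$. An exchange changes $f_T$ by a circulation around the cycle of $T+e$.

We use complementary slackness in the following form. Suppose that $|u(x)-u(y)|\le w(x,y)$ on all edges, and that $u(x)-u(y)=w(x,y)$ whenever $f_T$ sends positive mass along an edge from $x$ to $y$. Then $T$ is optimal, and every optimal flow vanishes on the edges where the inequality is strict.

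If all proposals are accepted, the uniform law on $\ST$ is stationary for (R) and (U). For (W), a stationary law is given by a uniform tree and an independent root chosen proportionally to degree \cite{Ald,Bro}. In a uniform tree, the path from $x$ to $y$ has the law of the loop erasure of a simple random walk from $x$ stopped at $y$ \cite{Pem,Wil}.

\subsection{The translation of a column}\label{sec:instance}

Until the end of Section \ref{sec:grid}, $G$ is the unit-weight grid on $\{1,\dots,p\}\times\{1,\dots,q\}$, with $p\geq100$ columns and $q\ge2$ rows. Put
\begin{equation}\label{eq:instance}
s_j=(1,j),\qquad t_j=(p,j),\qquad
\mu=\frac1q\sum_{j=1}^q\delta_{s_j},\qquad \nu=\frac1q\sum_{j=1}^q\delta_{t_j}.
\end{equation}
Given $T$, let $\gamma_j$ be the tree path from $s_j$ to $t_j$, and let $|\gamma_j|$ be its number of edges. For an edge $g$ of $G$, let
\[
I(g)=\{j: g\in\gamma_j\}.
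\]

\begin{lem}\label{lem:bond}
Let $\XX=A\sqcup B$, where $A$ and $B$ are connected in $G$. There are no indices $k,l$ with $s_k,t_l\in A$ and $t_k,s_l\in B$.
\end{lem}

\begin{proof}
Such indices would be distinct. A path in $A$ from $s_k$ to $t_l$ and a path in $B$ from $s_l$ to $t_k$ would be disjoint. Their endpoints alternate around the boundary of the rectangle, so this contradicts planarity.
\end{proof}

Applied to the components of $T-g$, the lemma shows that all paths $\gamma_j$ that use $g$ cross it in the same direction. Hence there is no cancellation in \eqref{eq:cost}, and
\begin{equation}\label{eq:sum}
qK(T)=\sum_{g\in T}|I(g)|=\sum_{j=1}^q|\gamma_j|.
\end{equation}
Define
\[
D(T)=\text{the number of horizontal edges of $G$ that are not in }T.
\]
By \eqref{eq:sum}, $K_{d_G}(\mu,\nu)=p-1$, and $T$ is optimal if and only if $D(T)=0$.

Let $C$ be the cycle of $T+e$ and let $g\in C\setminus\{e\}$. The exchange of $e$ and $g$ replaces $\gamma_j$ by its symmetric difference with $C$ if $j\in I(g)$, and leaves it unchanged otherwise. Therefore
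\begin{equation}\label{eq:change}
q\bigl(K(T+e-g)-K(T)\bigr)=\sum_{j\in I(g)}\bigl(|C|-2|\gamma_j\cap C|\bigr).
\end{equation}

The next lemma describes the sets $I(g)$ between two consecutive columns.

\begin{lem}\label{lem:three}
Fix $x<p$ and let $I_i=I(\{(x,i),(x+1,i)\})$. At least one of the following holds:
\begin{itemize}
\item[(a)] $I_i=\emptyset$ for some $i$;
\item[(b)] $I_i\cap I_{i+1}\neq\emptyset$ for some $i$;
\item[(c)] $I_i=\{i\}$ for all $i$.
\end{itemize}
\end{lem}

\begin{proof}
Draw $T$ in the plane and add horizontal half-lines going left from each $s_j$ and right from each $t_j$. Each extended path $\gamma_j$ divides the plane into an upper and a lower part. For a point $z$ off the drawing, consider the set of $j$ such that $z$ lies above $\gamma_j$. This set is constant on each component of the complement of the drawing. All these components are unbounded, because the drawing has no cycle. Looking at a point outside the rectangle shows that the set has the form $\{1,\dots,\psi(z)\}$ with $0\le\psi(z)\le q$.

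Put $\psi_i=\psi(x+\frac12,i+\frac12)$ for $0\le i\le q$. Then $\psi_0=0$, $\psi_q=q$, and
\[
I_i=\{j:\min(\psi_{i-1},\psi_i)<j\le\max(\psi_{i-1},\psi_i)\}.
\]
If two consecutive values of $\psi_i$ are equal, (a) holds. If the sequence is strictly increasing, (c) holds. Otherwise it has a strict local maximum at some $0<i<q$, and $\psi_i\in I_i\cap I_{i+1}$.
\end{proof}

\begin{lem}\label{lem:meet}
If $T$ is not optimal, then $\gamma_i$ and $\gamma_{i+1}$ share a vertex for some $i$.
\end{lem}

\begin{proof}
Each of the $q$ paths has at least $p$ vertices, and one has more. As $N=pq$, two paths $\gamma_j,\gamma_k$ with $j<k$ meet. Choose $k-j$ minimal. The union $\gamma_j\cup\gamma_k$ contains a path from $s_j$ to $t_k$. If $k>j+1$, planarity forces $\gamma_{j+1}$ to meet this path, which contradicts minimality.
\end{proof}

\section{Theoretical results: the landscape near an optimal tree}\label{sec:landscape}

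\subsection{Regular columns}

Fix a tree $T$ with $D=D(T)\geq1$. \emph{Level} $i$ is the set of vertical edges between rows $i$ and $i+1$. Every level contains an edge of $T$. We call a level \emph{multiple} if it contains at least two. Since $T$ has $q-1+D$ vertical edges, there are at most $D$ multiple levels, and together they contain at most $2D$ edges of $T$. Each $\gamma_j$ crosses each level an even number of times, so its vertical edges all lie in multiple levels.

\begin{definition}
A column $x$ is \emph{regular} if $1<x<p$ and no edge of $T$ in column $x$ belongs to a multiple level. Let $\rho(x)$ be the distance from $x$ to the nearest column that is not regular.
\end{definition}

There are at least $p-2-2D$ regular columns, and they form at most $2D+1$ intervals. A path $\gamma_j$ cannot turn or end in a regular column. Hence
\begin{equation}\label{eq:straight}
\text{the two horizontal edges at a vertex of a regular column have the same set }I.
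\end{equation}

\subsection{Moves that lead away from the optimum at no cost}

The following proposition is the main step of the paper.

\begin{prop}\label{prop:free}
Let $T$ be non-optimal and let $x$ be a regular column. There is a vertical edge $e\notin T$ in column $x$ whose cycle $C$ has the following properties.
\begin{itemize}
\item[(i)] $|C|\le(D+1)p$.
\item[(ii)] At least $\rho(x)$ horizontal edges $g\in C$ satisfy $K(T+e-g)\le K(T)$, and one of them shares a vertex with $e$.
\end{itemize}
\end{prop}

\begin{proof}
Consider first any vertical edge $e=\{a,b\}$ of column $x$ that lies in a multiple level. It is not in $T$, since $x$ is regular. Let $P=C-e$ be the tree path from $a$ to $b$, and let $g_a,g_b$ be its end edges.

The cycle $C$ crosses every level an even number of times, so it meets only multiple levels. These levels are consecutive. Thus $C$ stays within $D+1$ rows, which gives (i). It also follows that $P$ has no vertical edge in a regular column. From each of its ends, $P$ therefore runs horizontally for at least $\rho(x)$ edges. By \eqref{eq:straight}, the set $I(g)$ is constant along each of these two runs. In view of \eqref{eq:change}, it is enough to choose $e$ and $g\in\{g_a,g_b\}$ so that
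\begin{equation}\label{eq:half}
|\gamma_j\cap C|\geq|C|/2\qquad\text{for all }j\in I(g).
\end{equation}
We follow the cases of Lemma \ref{lem:three}.

\smallskip
\emph{Case (a): $I_i=\emptyset$.} The path $\gamma_i$ is not the straight row $i$. It leaves this row, so a level adjacent to row $i$ is multiple. Let $e$ be the edge of that level at $a=(x,i)$. Then $I(g_a)=\emptyset$, and \eqref{eq:half} holds.

\smallskip
\emph{Case (b): $j\in I_i\cap I_{i+1}$.} Take $a=(x,i)$ and $b=(x,i+1)$. Both vertices lie on $\gamma_j$, so level $i$ is multiple and $P\subset\gamma_j$. We claim that one of $I(g_a)$, $I(g_b)$ contains the other.

Suppose instead that $k\in I(g_a)\setminus I(g_b)$ and $l\in I(g_b)\setminus I(g_a)$. Removing $g_a$ and $g_b$ splits $T$ into components $A\ni a$, $B\ni b$ and a middle component $M$. By symmetry, assume that $\gamma_j$ runs from $A$ through $M$ to $B$. All paths cross a given edge in the same direction, so
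\[
s_k\in A,\qquad t_k\in M,\qquad s_l\in M,\qquad t_l\in B.
\]
The set $A\cup B$ is connected in $G$ through $e$. The partition $(A\cup B,M)$ thus contradicts Lemma \ref{lem:bond}, and the claim follows.

Let $g$ be the end edge with the smaller set. Every path indexed by $I(g)$ contains both $g_a$ and $g_b$, hence all of $P$. This gives \eqref{eq:half}.

\smallskip
\emph{Case (c): $I_i=\{i\}$ for all $i$.} By Lemma \ref{lem:meet}, choose $i$ such that $\gamma_i$ and $\gamma_{i+1}$ meet, and take $a=(x,i)$, $b=(x,i+1)$. The union of the two paths is a subtree containing $a$ and $b$. So level $i$ is multiple and $P\subset\gamma_i\cup\gamma_{i+1}$, which gives
\[
|\gamma_i\cap C|+|\gamma_{i+1}\cap C|\ge|C|-1.
\]
The grid is bipartite, so $|C|$ is even and one of the two terms is at least $|C|/2$. Since $I(g_a)=\{i\}$ and $I(g_b)=\{i+1\}$, one of the end edges satisfies \eqref{eq:half}.
\end{proof}

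Each exchange in (ii) increases $D$ by one. A first consequence is that a uniform tree is far from the optimum.

\begin{cor}\label{cor:uniform}
Let $k_0=\lfloor p/10\rfloor$ and $0<\lambda\le\log2$. If $T$ is uniform in $\ST$, then $\EE\, e^{-\lambda D(T)}\le3e^{-\lambda k_0}$.
\end{cor}

\begin{proof}
Let $\Omega_d=\{T:D(T)=d\}$. A tree in $\Omega_d$ has at least $p-2-2d$ rotations into $\Omega_{d+1}$. This follows from Proposition \ref{prop:free} for $d\geq1$; for $d=0$, insert any missing edge of level $1$. A tree in $\Omega_{d+1}$ has at most $2(d+1)$ rotations into $\Omega_d$. Hence $|\Omega_{d+1}|\geq4|\Omega_d|$ for $d<k_0$, and $\PP(D=d)\le4^{d-k_0}$ for $d\le k_0$. Therefore
\[
\EE\, e^{-\lambda D}\le e^{-\lambda k_0}\Bigl(1+\sum_{j\geq0}(e^\lambda/4)^j\Bigr)\le3e^{-\lambda k_0}.\qedhere
\]
\end{proof}

\section{Algorithms and their running times}\label{sec:algos}

\subsection{Redrawn root and uniform exchanges on the grid}\label{sec:grid}

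\begin{thm}\label{thm:main}
Consider the measures \eqref{eq:instance} on the $p\times q$ unit grid, with $p\geq100$ and $q\geq2$. Let $k=\lfloor p/10\rfloor$ for rule \textup{(R)}, and $k=\lfloor(p/100)^{1/3}\rfloor$ for rule \textup{(U)}. For every schedule, every non-optimal initial tree $T_0$ and every $t\ge0$,
\[
\PP(\tau\le t)\le\frac{200}{p}\,2^{-D(T_0)}+(t+1)2^{-k}.
\]
If $T_0$ is uniform in $\ST$, then $\PP(\tau\le t)\le(t+7)2^{-k}$.
\end{thm}

\begin{proof}
One step changes $D$ by at most one. Condition on the past and on the next temperature, and suppose that the current tree has $1\le D\le k$. Let $P_+$ and $P_-$ be the probabilities that $D$ increases and decreases. Since $k\le p/10$, there are at least $3p/4$ regular columns. The exchanges of Proposition \ref{prop:free} are accepted at every temperature. A decrease of $D$ requires the insertion of one of the $D$ missing horizontal edges.

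For rule (R), this gives
\[
P_+\geq\frac{3p}{8|\ee|},\qquad P_-\le\frac D{|\ee|},\qquad\text{so}\quad P_-\le\frac{3D}p\,P_+.
\]
For rule (U), let $L=|\ee|-N+1$. The sum of $\rho(x)$ over an interval of $\ell$ regular columns is at least $\ell^2/4$, and there are at most $3D$ such intervals. By the Cauchy--Schwarz inequality, $\sum_x\rho(x)\geq3p^2/(64D)$. The cycles of Proposition \ref{prop:free} have length at most $2Dp$. Hence
\[
P_+\geq\frac{3p}{128D^2L},\qquad P_-\le\frac DL,\qquad\text{so}\quad P_-\le\frac{50D^3}{p}\,P_+.
\]
For both rules we obtain
\begin{equation}\label{eq:drift}
P_-\le\tfrac12P_+\quad\text{if }1\le D\le k,\qquad\qquad P_-\le\tfrac{50}pP_+\quad\text{if }D=1.
\end{equation}

Define the nonincreasing function $h$ by $h(0)=1$ and $h(d)=\frac{200}p2^{-\min(d,k+1)}$ for $d\geq1$. We bound the expected change of $h(D)$ in one step.
\begin{itemize}
\item At $D=1$, it is at most $P_--\frac{50}pP_+\le0$.
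\item For $2\le D\le k$, it equals $h(D)(P_--P_+/2)\le0$.
\item For $D>k$, it is at most $h(k)-h(k+1)\le2^{-k}$.
\end{itemize}
Stopping the chain at $\tau$, we get
\[
\PP(\tau\le t)\le\EE\, h\bigl(D(T_{t\wedge\tau})\bigr)\le\EE\, h(D(T_0))+t2^{-k}.
\]
This proves the first bound. For the second, note that $h(d)\le2\cdot2^{-d}+2^{-k}$ for all $d\geq0$, and apply Corollary \ref{cor:uniform} with $\lambda=\log2$.
\end{proof}

\begin{rem}
The proof uses only that moves which do not increase the cost are accepted. The decision on any other move may be arbitrary, and may be taken after seeing it. For $q=2$, the bound for (R) is exponential in $N$, as is the total number of spanning trees.
\end{rem}

We next interpolate between (R) and (W). In rule (R$_\alpha$), the root is redrawn before the first step, and independently with probability $\alpha$ before each later step. At the other steps it walks as in (W).

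\begin{thm}\label{thm:alpha}
There are absolute constants $c,C>0$ with the following property. For the instance of Theorem \ref{thm:main}, a uniform initial tree, any $\alpha\in(0,1]$ and any schedule, rule \textup{(R$_\alpha$)} satisfies
\[
\PP(\tau\le t)\le C(t+1)\exp(-c\alpha^4p).
\]
\end{thm}

\begin{proof}
Stop the chain at $\tau$ and divide time into blocks at the redraws. Consider a block that starts with $D\geq1$, and let $D'$ be the value at its end. Its length $J$ is geometric with parameter $\alpha$ and independent of its initial root. Put $\lambda=\alpha/2$. Then $\EE e^{\lambda J}\le C$ and $\EE[J^2e^{\lambda J}]\le C\alpha^{-2}$.

Let $Y$ be the number of horizontal edges that are missing at the start of the block and lie within distance $J$ of its initial root. We have $D-D'\le\min(Y,J)$ and $\EE[Y\mid J]\le CDJ^2/|\ee|$. Hence
\[
\EE\bigl[e^{\lambda\min(Y,J)}-1\bigr]\le\lambda\,\EE[Ye^{\lambda J}]\le\frac{C\lambda D}{\alpha^2|\ee|}.
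\]
Suppose that $D\le p/10$. With probability at least $3\alpha p/(8|\ee|)$, we have $J=1$ and the single move is a rotation from Proposition \ref{prop:free}. In that case $D'=D+1$. It follows that
\[
\EE\, e^{\lambda(D-D')}-1\le\frac{C\lambda D}{\alpha^2|\ee|}-\frac{3\alpha p}{8|\ee|}(1-e^{-\lambda}).
\]
The right side is nonpositive if $D\le k:=c_1\alpha^3p$, where $c_1\le1/10$ is a small absolute constant. If $D>k$, then $\EE e^{-\lambda D'}\le e^{-\lambda k}\EE e^{\lambda J}\le Ce^{-\lambda k}$.

So each block increases the expectation of $e^{-\lambda D}$ by at most $Ce^{-\lambda k}$. The first $t$ blocks contain the first $t$ steps, and Corollary \ref{cor:uniform} bounds the initial expectation.
\end{proof}

\subsection{The walking root}

\subsubsection{No useful approximation on planar graphs}

Fix integers $W>n\geq3$ and take a path $v_0,v_1,\dots,v_n$. For each $0\le j\le n-2$, join $v_j$ to $v_n$ by $W$ new internally disjoint paths with $W-j$ edges each, called \emph{spokes}. The resulting unweighted graph $F_{n,W}$ is planar and has at most $nW^2$ vertices and at most $nW^2$ edges. Its weighted version replaces the spokes at $v_j$ by a single edge of weight $W-j$, and has $n+1$ vertices.

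\begin{thm}\label{thm:flat}
On either version of $F_{n,W}$, let $\mu=\delta_{v_0}$ and $\nu=\delta_{v_n}$. Start from a uniform tree with any root. For each of the rules \textup{(W)}, \textup{(R)}, \textup{(U)} and every schedule,
\[
\PP\Bigl(K(T_m)=\frac WnK_{d_G}(\mu,\nu)\ \text{ for all }m\le t\Bigr)\geq1-2|\ee|(t+1)(2/3)^{n-1}.
\]
\end{thm}

\begin{proof}
The path $v_0,\dots,v_n$ has length $n$. Every other simple path from $v_0$ to $v_n$ follows it to some $v_j$ and then takes a spoke, so it has length exactly $W$. All non-optimal trees therefore have the same cost, and SA accepts every proposal up to time $\tau$.

Consider a simple random walk, which ignores the weights, at a vertex $v_j$ with $j\le n-2$. The spokes at $v_j$ have total conductance at least one. So the next vertex $v_i\neq v_j$ that the walk visits is $v_n$ with probability at least $1/3$. From $v_0$, the walk thus reaches $v_{n-1}$ before $v_n$ with probability at most $(2/3)^{n-1}$. By the description of tree paths as loop-erased walks, this bounds the probability that a uniform tree is optimal.

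The initial law has density at most $2|\ee|$ with respect to the stationary law of the chain that accepts every proposal. A union bound over $m\le t$ completes the proof.
\end{proof}

For fixed $0<\varepsilon<1/2$, take $n=\lceil W^\varepsilon\rceil$ and let $W\to\infty$. The unweighted version then has ratio at least $N^{1/2-\varepsilon}$ for $\exp(N^{\varepsilon/3})$ steps, with probability tending to one. In the weighted version the ratio is arbitrary and the time is $e^{\Omega(N)}$.

\begin{rem}
A tree that misses two edges of the path $v_0,\dots,v_n$ has no strictly cheaper neighbour. This is consistent with the absence of suboptimal basins \cite[Theorem 1.5]{CR}. It shows, however, that the strict descent asserted in \cite[Lemma 5.1]{CR} needs a non-degeneracy assumption.
\end{rem}

\subsubsection{Weak non-degeneracy does not rescue rotations}

The preceding examples are degenerate. The next one rests on a different observation: no rotation can replace the only tree edge in a level of the grid by another edge of that level.

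\begin{thm}\label{thm:blind}
For $p\geq10$, there are weights in $[1,1+2p^{-3}]$ on the $p\times p$ grid and weakly non-degenerate pairs $(\mu^\sigma,\nu)$, indexed by $\sigma\in\{-1,1\}^{p-1}$ and of polynomial bit size, with the following property. Choose $\sigma$ uniformly, independently of the initial state, and use rule \textup{(W)} or \textup{(R)}. Suppose that $\beta_m$ is a function, the same for all $\sigma$, of $m$, the earlier proposals and acceptances, and independent randomness. Then
\[
\PP(\tau\le t)\le(t+1)2^{2-p}.
\]
\end{thm}

The assumption covers every schedule fixed in advance, as well as the adaptive schedule of \cite{BF}.

\begin{proof}
Enumerate the edges as $e_1,\dots,e_M$. Put $\kappa=p^{-3}$, $\eta=p^{-3p}$ and $\varepsilon=\eta^{M+2}$. Let $w(e_k)=1+\kappa+\eta^k$ if $e_k$ is a horizontal edge in an even row, and $w(e_k)=1+\eta^k$ otherwise. Define
\[
\xi^0(x,i)=\begin{cases}p^i,&x<p,\\-(p-1)p^i,&x=p,\end{cases}
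\qquad
\xi^\sigma=\xi^0+\varepsilon\sum_{i=1}^{p-1}\sigma_i2^{-i}(\delta_{(1,i)}-\delta_{(1,i+1)}).
\]
Take $\nu$ uniform and $\mu^\sigma=\nu+\eta\xi^\sigma$. The common factor $\eta$ only rescales the costs, and we omit it below.

For $A\subset\XX$, we have $\xi^0(A)=\sum_ic_ip^i$ with integers $|c_i|<p$. Here $c_i=0$ only if $A$ contains all of row $i$ or none of it. So $\xi^0(A)=0$ exactly when $A$ is a union of rows. If $A$ is a nonempty proper union of rows, $\xi^\sigma(A)/\varepsilon$ is a nonempty signed sum of distinct powers of two. For other sets, $|\xi^\sigma(A)|\geq1-\varepsilon$. The pairs are therefore weakly non-degenerate.

\smallskip
\emph{The optimal tree determines $\sigma$.} Let $u_0(x,i)$ be the length of row $i$ from column $x$ to column $p$. Let $w_i(x)$ be the weight of the edge of level $i$ in column $x$. The function
\[
x\longmapsto w_i(x)-\sigma_i\bigl(u_0(x,i)-u_0(x,i+1)\bigr)
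\]
differs from $1-(-1)^i\sigma_i\kappa(p-x)$ by at most $2\eta$. It has a unique minimizer $x_i\in\{1,p\}$, which changes with $\sigma_i$. Let $T^\sigma$ consist of all horizontal edges and, for each $i$, the edge of level $i$ in column $x_i$. Its flow goes to the right on every horizontal edge, and equals $\varepsilon\sigma_i2^{-i}$ in the upward direction at level $i$.

Add a constant to $u_0$ on each row to obtain a function $u$ with
\[
\sigma_i\bigl(u(x_i,i)-u(x_i,i+1)\bigr)=w_i(x_i).
\]
For $x\neq x_i$, the quantity $\sigma_i(u(x,i)-u(x,i+1))$ is less than $w_i(x)$ and at least $1-p\kappa-4\eta>0$. By complementary slackness, every optimal flow is supported on $T^\sigma$. The flow on $T^\sigma$ uses all its edges, so $T^\sigma$ is the unique optimal tree. These $2^{p-1}$ trees are distinct.

\smallskip
\emph{The run hardly depends on $\sigma$.} Consider a rotation that inserts $e$ and removes $g$. Suppose that $g$ carries no flow for $\xi^0$. Then both components of $T-g$ are unions of rows, so $e$ and $g$ lie in the same level. This is impossible, since they share a vertex.

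The change of cost for $\xi^0$ therefore has the form
\[
\Delta_0=\sum_kw(e_k)d_k=\kappa Z+\sum_kd_k\eta^k,
\]
where $Z$ and the $d_k$ are integers, $|d_k|\le p^{p+1}$, and some $d_k$ is nonzero. If $Z\neq0$, then $|\Delta_0|\geq\kappa/2$. Otherwise the first nonzero term dominates the sum. In both cases $|\Delta_0|\geq\eta^M/2$.

The corresponding change $\Delta_\sigma$ for $\xi^\sigma$ satisfies
\[
|\Delta_\sigma-\Delta_0|\le4N\varepsilon\le\eta|\Delta_0|.
\]
For $a\geq0$ and $|s|\le1/2$ we have $|e^{-a(1+s)}-e^{-a}|\le|s|$. The two acceptance probabilities thus differ by at most $\eta$ at every temperature.

We can now couple the run for $\xi^\sigma$ with a run for $\xi^0$ that is independent of $\sigma$, so that they agree up to time $t$ with probability at least $1-t\eta$. The second run visits $T^\sigma$ by time $t$ with probability at most $(t+1)2^{1-p}$. Adding the two bounds proves the theorem.
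\end{proof}

\subsubsection{The published schedule on the pixel grid}

The experiments of \cite{BF} use rule (W), weights $1/N$, and the schedule
\begin{equation}\label{eq:BF}
\beta_0=0.1,\qquad\beta_{m+1}=\beta_m\bigl(1+0.01(a_m-0.01)\bigr),
\end{equation}
where $a_m$ is the fraction of the last $100$ proposals that were accepted. As in the description of that algorithm, a proposal that only moves the root counts as accepted.

\begin{thm}\label{thm:trap}
For every $\varepsilon>0$ and all large $p$, there is a weakly non-degenerate pair on the $p\times p$ grid with weights $1/N$ that has the following property. Run rule \textup{(W)} with schedule \eqref{eq:BF} from a uniform tree rooted at a corner. Then
\[
\PP\bigl(K(T_m)\geq(1+10^{-5})K_{d_G}(\mu,\nu)\ \text{ for all }m\geq0\bigr)\geq1-\varepsilon.
\]
\end{thm}

\begin{proof}
In the first two steps we use unit weights and integer masses.

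\smallskip
\emph{A trap with six vertices.} Let $\Pi=(z_0,\dots,z_5)$ be the path
\[
(0,1),\ (1,1),\ (2,1),\ (2,0),\ (1,0),\ (0,0),
\]
with imbalances $4,-2,-1,-3,6,-4$. In a tree containing $\Pi$, the flows along $\Pi$ are $4,2,1,-2,4$ and the cost is $13$. Exchanging $\{z_2,z_3\}$ for $\{z_0,z_5\}$ gives cost $11$.

We claim that every rotation removing an edge of $\Pi$ increases the cost. Its cycle consists of a subpath $Q$ of $\Pi$ and $\ell$ edges without flow. The removed edge is an end edge of $Q$. If its flow is $\theta$, the cost changes by
\[
\ell|\theta|+\sum_{g\in Q}\bigl(|f(g)-\theta|-|f(g)|\bigr)\ \geq\ |\theta|\Bigl(\ell-\Bigl|\sum_{g\in Q}\operatorname{sgn}f(g)\Bigr|\Bigr).
\]
There are three cases.
\begin{itemize}
\item If $Q=\Pi$, then $\theta=4$ and the change is $4\ell-2>0$.
\item If the cycle is closed by the edge $\{z_1,z_4\}$, the change is $2$ or $4$.
\item Otherwise the closing path leaves the $3\times2$ block, so $\ell$ exceeds the distance between the ends of $Q$ by at least two. In particular $\ell\geq3$. The sum of signs has absolute value at most $2$, except for $Q=(z_0,\dots,z_3)$, where it is $3$ and $\ell\geq5$.
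\end{itemize}
This proves the claim.

\smallskip
\emph{Many traps.} Place $n$ translates $\Pi_1,\dots,\Pi_n$ of this pattern on a line near the centre of the grid, with spacing $R$. Let $\xi$ be the sum of their imbalances. As $p\to\infty$, the uniform tree converges locally to a random spanning tree of $\mathbb Z^2$ that is connected, translation invariant and tail trivial, hence mixing; see \cite{Pem} and \cite[Chapter 10]{LP}.

Each $\Pi_j$ lies in $T_0$ with probability at least $4^{-5}$, since a random walk follows it with that probability. Connectedness of the limit shows that the initial cost of each pattern is tight. By mixing and Chebyshev's inequality, we can choose $n$, then $\Lambda$, then $R>10\Lambda$, so that for all large $p$ the following holds with probability at least $1-\varepsilon/2$: the cost of $T_0$ for $\xi$ is at most $\Lambda$, and $T_0$ contains at least $4^{-6}n$ of the paths $\Pi_j$.

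In a tree of cost at most $\Lambda$, the flow is integral and uses at most $\Lambda$ edges. It therefore splits into $n$ separate flows, one near each pattern. Suppose that a rotation removes an edge of some $\Pi_j\subset T$ without increasing the cost. Its cycle lies in the union of the old and new supports, so it has at most $2\Lambda$ edges and does not affect the other patterns. This contradicts the first step.

So, as long as no move that increases the cost for $\xi$ is accepted, all the initial paths $\Pi_j$ remain in the tree. The ratio of the cost to the optimum then stays at least $1+\frac2{11}4^{-6}>1+4\cdot10^{-5}$.

\smallskip
\emph{The schedule freezes the traps.} Choose a weakly non-degenerate pair with $\mu-\nu$ sufficiently close to $\xi/(10n)$, and restore the weights $1/N$. Then the ratio above remains at least $1+10^{-5}$, and every move that increases the cost for $\xi$ increases $K$ by at least $1/(20nN)$.

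At each step, with conditional probability at least $1/4$, the root is offered a neighbour in the tree and the move is accepted. Except with probability $e^{-cm}$, at least $m/5$ of the first $m$ proposals are therefore accepted. For $a\in[0,1]$ we have
\[
\log\bigl(1+0.01(a-0.01)\bigr)\geq0.009a-0.0002.
\]
On that event, it follows that $\beta_m\geq c'e^{0.001m}$. Here $c,c'>0$ are absolute constants.

For large $p$, the root cannot reach the support of the flow for $\xi$ during the first $p/4$ steps. The probability that the initial conditions hold and a move increasing the cost for $\xi$ is ever accepted is thus at most
\[
\sum_{m\geq p/4}\Bigl(e^{-cm}+\exp\Bigl(-\frac{c'e^{0.001m}}{20np^2}\Bigr)\Bigr).
\]
This is less than $\varepsilon/2$ for large $p$.
\end{proof}

\subsection{Uniform exchanges after a perturbation of the measures}

\begin{prop}\label{prop:positive}
Let $G$ be any connected graph with weights in $\{1,\dots,W\}$. Let $\mu,\nu$ take values in $B^{-1}\mathbb Z$ for a positive integer $B$. Fix a vertex $r$, let $\pi$ be uniform on $\XX$, and put
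\[
\mu'=\frac{B\mu+\pi}{B+1},\qquad\nu'=\frac{B\nu+\delta_r}{B+1}.
\]
From any initial tree, rule \textup{(U)} with $\beta_m=\infty$ finds an optimal tree for $(\mu',\nu')$ in at most $|\ee|N^3W(B+1)$ expected steps. Every such tree is optimal for $(\mu,\nu)$.
\end{prop}

\begin{proof}
Let $\xi'=(B+1)(\mu'-\nu')$. For a nonempty set $A$ that avoids $r$,
\begin{equation}\label{eq:tilt}
\xi'(A)=B(\mu-\nu)(A)+|A|/N.
\end{equation}
The first term is an integer and the second lies in $(0,1)$. So every edge of every tree $T$ carries nonzero flow. Let $u_T$ decrease by $w(g)$ along each $g\in T$ in the direction of the flow; this is the tree potential of \cite{MP,BF}.

If $u_T$ is $1$-Lipschitz on $G$, then $T$ is optimal. Otherwise $u_T(x)-u_T(y)>w(x,y)$ for some edge outside $T$. Push flow along this edge from $x$ to $y$, and back through the tree, until the flow on a tree edge vanishes. This is an exchange that strictly lowers the cost, and it is proposed with probability at least $1/(|\ee|N)$. The costs for $\xi'$ lie in $N^{-1}\mathbb Z\cap[0,NW(B+1)]$, which gives the bound on the expected time.

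The same argument shows that $u_T$ is $1$-Lipschitz whenever $T$ is optimal for $\xi'$. By \eqref{eq:tilt}, every nonzero flow for $\mu-\nu$ has the same direction as the flow for $\xi'$. Hence $u_T$ also certifies that $T$ is optimal for $(\mu,\nu)$.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

No choice of temperatures turns annealing on spanning trees, with any of the three proposal rules, into a polynomial-time algorithm for the Kantorovich distance. For the two reversible rules, the translation of a column of pixels is already a hard instance, because moves of zero cost drive the chain away from the optimum. Rotations also meet obstructions that survive weak non-degeneracy. For polynomially bounded integer data, general exchanges combined with a perturbation of the measures avoid both difficulties.

Two questions on the grid with equal weights remain open. The first is whether rule (W) needs superpolynomial time under every schedule. Theorem \ref{thm:alpha} gives this only when the root is redrawn with probability $\alpha\gg(\log p/p)^{1/4}$. The second concerns approximation. Theorem \ref{thm:main} excludes exact optimization, which the formulas of \cite{BF} for plans and potentials require. It does not decide whether some schedule reaches each fixed relative error on the grid in polynomial time.

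\begin{thebibliography}{99}

\bibitem{Ald} D.~Aldous, \emph{The random walk construction of uniform spanning trees and uniform labelled trees}, SIAM J. Discrete Math. 3 (1990), 450--465.

\bibitem{ALOV} N.~Anari, K.~Liu, S.~Oveis Gharan and C.~Vinzant, \emph{Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid}, Proc. STOC, 2019.

\bibitem{BF} J.~Bigot and L.~Fredes, \emph{Kantorovich distance via spanning trees: properties and algorithms}, arXiv:2601.08396, 2026.

\bibitem{Bro} A.~Broder, \emph{Generating random spanning trees}, Proc. FOCS, 1989, 442--447.

\bibitem{CMRW} Z.~Chen, D.~Mikulincer, D.~Reichman and A.~Wein, \emph{Time lower bounds for the Metropolis process and simulated annealing}, preprint, 2023.

\bibitem{CR} F.~Chung and S.~J.~Robertson, \emph{Optimal transport on graphs and stochastically evolving trees}, arXiv:2608.14839, 2026.

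\bibitem{Cun} W.~H.~Cunningham, \emph{A network simplex method}, Math. Programming 11 (1976), 105--116.

\bibitem{DRW} B.~Doerr, A.~Rajabi and C.~Witt, \emph{Simulated annealing is a polynomial-time approximation scheme for the minimum spanning tree problem}, Proc. GECCO, 2022.

\bibitem{Haj} B.~Hajek, \emph{Cooling schedules for optimal annealing}, Math. Oper. Res. 13 (1988), 311--329.

\bibitem{LP} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}, Cambridge University Press, 2016.

\bibitem{MP} L.~Montrucchio and G.~Pistone, \emph{Kantorovich distance on finite metric spaces: Arens--Eells norm and CUT norms}, Information Geometry 5 (2022), 209--245.

\bibitem{Pem} R.~Pemantle, \emph{Choosing a spanning tree for the integer lattice uniformly}, Ann. Probab. 19 (1991), 1559--1574.

\bibitem{SH} G.~H.~Sasaki and B.~Hajek, \emph{The time complexity of maximum matching by simulated annealing}, J. ACM 35 (1988), 387--403.

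\bibitem{Weg} I.~Wegener, \emph{Simulated annealing beats Metropolis in combinatorial optimization}, Proc. ICALP, 2005, 589--601.

\bibitem{Wil} D.~B.~Wilson, \emph{Generating random spanning trees more quickly than the cover time}, Proc. STOC, 1996, 296--303.

\end{thebibliography}
\end{document}
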